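\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\sprod}[1]{\left\langle #1 \right\rangle}
\newcommand{\st}{\text{ subject to }}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Total-variation recovery of a fixed sparse measure\\ without the logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flinth and Weiss observed numerically that total-variation minimization with random piecewise linear measurement functions, followed by a merging of neighboring masses, can recover signed off-grid spikes exactly. With Gaussian nodal values, the number of measurements this takes grows logarithmically as the mesh is refined.

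Our first contribution is another distribution of the nodal values that removes this growth. On every mesh in dimension $d$, it recovers any fixed measure made of $s$ signed, mesh-separated spikes from $O(ds)$ noiseless measurements, with probability at least $1-1/s$. It comes from random matrices with $O(k)$ rows and arbitrarily many columns for which plain $\ell_1$-minimization recovers each fixed $k$-sparse vector with high probability.

Our second contribution is a lower bound valid for all measurement functions. In fixed dimension, and for failure probabilities $e^{-s}\le\delta\le 1/2$, the two results show that the optimal mesh-independent number of measurements has order $s(1+\log(1/\delta)/\log s)$.
\end{abstract}

\section{Introduction}

Let $\mu_0=\sum_{j=1}^s c_j\delta_{x_j}$ be a signed measure on a compact set $\Omega\subset\R^d$, of which we only know $m$ numbers $b_i=\int\rho_i\,d\mu_0$. A standard way to estimate $\mu_0$ is to solve
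\begin{equation}\label{eq:TV}
\min_{\mu\in\M(\Omega)}\norm{\mu}_{TV}\st \int_\Omega\rho_i\,d\mu=b_i,\quad 1\le i\le m .
\end{equation}
Flinth and Weiss \cite{FW} showed that if the $\rho_i$ are piecewise linear on a mesh with $N$ vertices, then an exact solution of \eqref{eq:TV} is given by the linear program
\begin{equation}\label{eq:LP}
\min_{z\in\R^N}\norm{z}_1\st Gz=b,
\end{equation}
where $G$ is the matrix of nodal values. They also showed that masses of equal sign in one element can be merged at their barycenter without losing optimality. In an experiment with Gaussian nodal values \cite[Section 3.1.1]{FW}, the two steps returned the true signed measure, including its off-grid spikes. The analysis of this phenomenon was left for later work.

How few measurements can this procedure work with? A spike has $d+1$ parameters and spreads over at most $d+1$ vertices, so the natural scale is $k=(d+1)s$. The known results on $\ell_1$-minimization suggest an additional factor that diverges as the mesh is refined. For Gaussian $G$ and large $N/k$, about $2k\log(N/k)$ rows are needed to recover even one $k$-sparse vector \cite{DT09}. For arbitrary $G$, order $k\log(N/k)$ rows are needed to recover all $k$-sparse vectors \cite{LN,FPRU}. The same order is needed, with any decoder, to recover each fixed vector with high probability and a bounded $\ell_1$ stability constant \cite{DIPW}.

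The experiment in \cite{FW}, however, concerns the \emph{exact} recovery of \emph{one} signal, and the designer is free to choose the law of $G$. None of these lower bounds covers that situation.

\paragraph{Contributions and related works}

We first show that the logarithm can be removed. For all $k\ge2$ and $\alpha>0$, we construct a law on $\R^m$, with $m=O((1+\alpha)k)$, for the columns of $G$. With independent columns drawn from it, problem \eqref{eq:LP} recovers each fixed $k$-sparse vector with probability at least $1-k^{-\alpha}$, whatever $N$ is (Theorem \ref{thm:upper}).

We then show that for any $m$ measurement functions, problem \eqref{eq:TV} fails on $s$ random signed spikes with probability at least $\frac14(2m+5)^{-m/(s-1)}$, up to a term that vanishes with the number of possible positions (Theorem \ref{thm:lower}). For fixed $d$ and failure probability $\delta\in[e^{-s},1/2]$, the two results determine the optimal mesh-independent number of measurements up to a constant factor (Theorem \ref{thm:main}).

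Counts without a logarithm were known for other decoders and for nonnegative signals. Prony's method uses $2k$ measurements, and $2s(d+1)+1$ moments of generic analytic networks determine every $s$-sparse measure \cite{Amir}. A linear program recovers all nonnegative $k$-sparse vectors from $2k+1$ measurements \cite{DT05}. For signed measures and problem \eqref{eq:TV}, the compressive guarantees of \cite{Tang,PKP} contain logarithmic factors that grow with the resolution. They concern measurements such as random Fourier samples, whereas ours are designed for the purpose.

The closest results that we know of are about centrally symmetric polytopes with arbitrarily many vertices. Barvinok, Lee and Novik \cite{BLN} constructed such polytopes in dimension $k^{1+o(1)}$ in which a proportion $1-k^{-\alpha}$ of the $k$-subsets of vertices span faces. Barvinok and Novik \cite{BN} proved that in dimension $m$, the proportion of non-faces is asymptotically at least $2^{-m}$. We reduce the first dimension to $O((1+\alpha)k)$. For $Ck\le m\le k^2$, we show that the least asymptotic proportion of non-faces is $k^{-\Theta(m/k)}$ (Corollary \ref{cor:polytopes}).

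Three ingredients of the construction are borrowed. Sketches of geometrically decreasing size that deal with the remaining hash collisions are used in \cite{GLPS}. Block restricted isometries come from \cite{EM}. Dual certificates with prescribed values and vanishing derivatives are standard in super-resolution \cite{CFG,DP}. The new step is to combine them into a single exact certificate for the $\ell_1$-norm.

\section{Main results}

\subsection{Notation}

We write $\abs{\cdot}$ for the Euclidean norm and for cardinality. The letters $c,C,C_0,C_1$ denote positive absolute constants.

A \emph{mesh} is a finite simplicial complex in $\R^d$. Its union is $\Omega$, its vertex set is $V$, and $N=\abs{V}$. The hat functions $(\varphi_v)_{v\in V}$ are nonnegative and satisfy $\sum_v\varphi_v(x)=1$ and $\sum_v\varphi_v(x)v=x$. For $\mu$ in the space $\M(\Omega)$ of finite signed measures, we set
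\[
P\mu=\Big(\int\varphi_v\,d\mu\Big)_{v\in V},\qquad\text{so that}\quad \norm{P\mu}_1\le\norm{\mu}_{TV}.
\]

A set $S$ of column indices of $G$ is \emph{certified} if, for every $\sigma\in\{-1,1\}^S$, there is $q\in\R^m$ such that
\begin{equation}\label{eq:cert}
(G^Tq)_v=\sigma_v\quad(v\in S),\qquad \abs{(G^Tq)_v}<1\quad(v\notin S).
\end{equation}
Choose one such $q$ for each $\sigma$, and let $1-\gamma<1$ bound all the entries outside $S$. Testing $h\in\ker G$ against the certificate for the signs of $h_S$ gives
\begin{equation}\label{eq:nsp}
\norm{h_S}_1\le(1-\gamma)\norm{h_{S^c}}_1 .
\end{equation}
Hence the columns indexed by $S$ are independent, and every $z$ supported in $S$ is the unique solution of \eqref{eq:LP} with $b=Gz$.

\subsection{Assumptions}

\begin{assumption}[Measurement functions]\label{ass:rho}
We have $\rho_i=\sum_vG_{iv}\varphi_v$ for some $G\in\R^{m\times N}$. Thus $b=GP\mu_0$.
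\end{assumption}

\begin{assumption}[Mesh separation]\label{ass:sep}
The signal is $\mu_0=\sum_{j=1}^sc_j\delta_{x_j}$ with $c_j\in\R\setminus\{0\}$. Let $V_j=\{v:\varphi_v(x_j)>0\}$. For $i\ne j$, no simplex of the mesh meets both $V_i$ and $V_j$.
\end{assumption}

Assumption \ref{ass:sep} holds whenever the distances between spikes exceed three times the largest diameter of a simplex. The support of $P\mu_0$ is $\bigcup_jV_j$, which has at most $(d+1)s$ elements.

We say that $G$ \emph{recovers} $\mu_0$ if $P\mu_0$ is the unique solution of \eqref{eq:LP}. To \emph{merge} a vector $z$ as in \cite{FW}, split its support into connected components of the edge graph. Then replace each component $I$ by the mass $\sum_{v\in I}z_v$, placed at $\sum_{v\in I}z_vv/\sum_{v\in I}z_v$.

\begin{proposition}\label{prop:merge}
Under Assumptions \ref{ass:rho} and \ref{ass:sep}, suppose that $G$ recovers $\mu_0$. Then merging the solution of \eqref{eq:LP} gives $\mu_0$, and $\mu_0$ is the only solution of \eqref{eq:TV} with at most $s$ atoms.
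\end{proposition}

\begin{proof}
The components of the support of $z_0=P\mu_0$ are the sets $V_j$, on which $(z_0)_v=c_j\varphi_v(x_j)$. This proves the first claim, and also that $\norm{z_0}_1=\norm{\mu_0}_{TV}$.

Every feasible $\mu$ satisfies $\norm{\mu}_{TV}\ge\norm{P\mu}_1\ge\norm{z_0}_1$, so $\mu_0$ solves \eqref{eq:TV}. If $\mu$ is any solution, both inequalities are equalities. Thus $P\mu=z_0$ and $\int\varphi_v\,d\abs{\mu}=\abs{(z_0)_v}$ for all $v$. By Assumption \ref{ass:sep}, $\mu$ is then concentrated on the disjoint simplices $\conv V_j$. On the $j$-th one it has mass $c_j$ and barycenter $x_j$. If $\mu$ has at most $s$ atoms, it therefore equals $\mu_0$.
\end{proof}

\subsection{The optimal number of measurements}

Let $m^*(s,d,\delta)$ be the least $m$ with the following property: on every mesh in $\R^d$, there is a law for $G\in\R^{m\times N}$ under which each fixed $\mu_0$ satisfying Assumption \ref{ass:sep} is recovered with probability at least $1-\delta$.

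\begin{theorem}\label{thm:main}
For $d\ge1$, $s\ge2$ and $e^{-s}\le\delta\le1/2$,
\[
c\,s\left(d+\frac{\log(1/\delta)}{\log s}\right)\le m^*(s,d,\delta)\le C\,ds\left(1+\frac{\log(1/\delta)}{\log s}\right).
\]
The upper bound holds for all $0<\delta\le1/2$.
\end{theorem}

In particular, $m^*(s,d,1/s)$ has order $ds$, with absolute constants. Theorem \ref{thm:main} follows from the next two results.

\begin{theorem}[Construction]\label{thm:upper}
Let $k\ge2$ be an integer and $\alpha>0$. There are $m\le C_0(1+\alpha)k$ and a probability measure $\pi$ on $\R^m$ with the following property. Let $N\ge1$, let $G\in\R^{m\times N}$ have independent columns with law $\pi$, and fix a set $S$ of at most $k$ indices.
\begin{enumerate}
\item With probability at least $1-k^{-\alpha}$, the set $S$ is certified. In that case every $z$ supported in $S$ is the unique solution of \eqref{eq:LP} with $b=Gz$.
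\item Let $0<\beta<1$. With probability at least $1-k^{-\alpha}-\beta$, for every $z\in\R^N$ and every solution $\hat z$ of \eqref{eq:LP} with $b=Gz$,
\[
\norm{\hat z-z}_1\le128\,(N/\beta)^{1/(3+3\alpha)}\norm{z_{S^c}}_1 .
\]
\end{enumerate}
\end{theorem}

The idea of the proof is to send each index to a random infinite branch of a tree. Most indices of $S$ are isolated from the others near the root, and the number still colliding at level $\ell$ decays very quickly. Level $\ell$ is only responsible for these few indices, so a geometrically decreasing number of rows is enough for it, with a large surplus.

The surplus makes the contribution of level $\ell$ tiny everywhere else. This alone is not sufficient, because an arbitrarily small perturbation can destroy \eqref{eq:cert}. We therefore embed each subtree as a Cantor set in a Euclidean space of dimension $O(1+\alpha)$. In these coordinates the contributions of all deeper levels are small \emph{to second order}, and one paraboloid per index absorbs them all.

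\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge1$ and $M\ge s\ge2$. Fix arbitrary continuous functions $\rho_1,\dots,\rho_m$ on $\Omega$ and $M$ distinct points of $\Omega$. Choose $s$ of these points uniformly without replacement, and let $\mu_0$ give them independent uniform amplitudes in $\{-1,1\}$. Then
\[
\Prob\big(\mu_0\text{ is not a solution of \eqref{eq:TV}}\big)\ge\frac14(2m+5)^{-m/(s-1)}-\frac{s^2}{M}.
\]
\end{theorem}

In this event $\mu_0$ is not even a minimizer, so no rule for choosing among the minimizers can return it.

\begin{remark}
The constant $C_0$ given by the proof is very large. The two qualitative restrictions in Theorem \ref{thm:upper} are necessary: with $O(k)$ rows and unbounded $N/k$, recovery cannot hold for all supports at once \cite{LN,FPRU}, and the constant in part 2 cannot stay bounded \cite{DIPW}.
\end{remark}

We now give three consequences.

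\subsubsection{Example 1: Uniqueness without merging}

With piecewise linear functions, the solution of \eqref{eq:TV} is generally not unique. A slight bending of the functions removes this ambiguity.

\begin{proposition}\label{prop:unique}
Fix a mesh and functions $\rho_i$ as in Assumption \ref{ass:rho}. For all sufficiently small $\varepsilon>0$, the following holds. If $\mu_0$ satisfies Assumption \ref{ass:sep} and the support of $P\mu_0$ is certified, then $\mu_0$ is the unique solution of \eqref{eq:TV} when it is measured with the functions $\rho_i(x)/(1+\varepsilon\abs{x}^2)$.
\end{proposition}

Given $\Delta>0$, take a mesh of $[0,1]^d$ whose simplices have diameter less than $\Delta/3$. We obtain $O(ds)$ random Lipschitz functions for which each fixed measure with $s$ spikes at mutual distances at least $\Delta$ is the unique minimizer with probability at least $1-1/s$. The functions depend on $\Delta$, but their number does not.

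\subsubsection{Example 2: Step functions}

Consider the minimization of $\norm{Du}_{TV}$ over $BV(]0,1[)$ with piecewise constant measurement functions, as in \cite[Section 3.1.2]{FW}, but without noise. Draw the values of $(\rho_i)_{i\le m}$ at the interior nodes from $\pi$, with $k=2s$ and $\alpha=1$, and set $\rho_i(0)=\rho_i(1)=0$. Measure $u$ with $a_0=1$ and $a_i=-\rho_i'$, so that $\int a_iu=\int\rho_i\,dDu$ for $i\ge1$.

Fix a step function with $s$ mesh-separated jumps, none of them in the first or last interval. With probability at least $1-1/(2s)$, the linear program and the merging step return its derivative. The measurement $a_0$ then gives the additive constant. Only $O(s)$ measurements are used, however fine the grid.

\subsubsection{Example 3: Centrally symmetric polytopes}

Consider centrally symmetric polytopes of dimension at most $m$ with $2N$ vertices. Minimize over them the proportion of $k$-subsets of vertices that are not vertex sets of proper faces. Let $\theta(m,k)$ be the lower limit of this minimum as $N\to\infty$.

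\begin{corollary}\label{cor:polytopes}
For $k\ge2$ and $m\ge2C_0k$,
\[
\tfrac14(2m+5)^{-m/(k-1)}\le\theta(m,k)\le k^{-m/(2C_0k)} .
\]
If moreover $m\le k^2$, then $\theta(m,k)=k^{-\Theta(m/k)}$.
\end{corollary}

\section{Proofs}

\subsection{The construction}

We begin with an interpolation lemma. It is a dual form of the block null space property, and its proof follows standard lines \cite{EM}, \cite[Chapter 6]{FR}.

\begin{lemma}\label{lem:block}
Let $1\le t\le n$ and $p\ge1$ be integers, and let $0<\varepsilon\le1$. There is a subspace $W\subset(\R^p)^n$ with
\[
\dim W\le C_1\varepsilon^{-2}\,t\,\big(p+\log(en/t)\big)
\]
and the following property. For every set $I$ of at most $t$ indices and all vectors $(u_v)_{v\in I}$ with $\abs{u_v}\le1$, some $w\in W$ satisfies $w_v=u_v$ for $v\in I$ and $\abs{w_v}\le\varepsilon$ for $v\notin I$.
\end{lemma}

\begin{proof}
Let $\kappa=\varepsilon/3$, and let $H$ be an $n'\times np$ matrix with independent $\mathcal N(0,1/n')$ entries. The singular values of a fixed submatrix with $a\le n'$ columns are within $\sqrt{a/n'}+\lambda$ of $1$, except with probability at most $2e^{-n'\lambda^2/2}$ \cite[Theorem II.13]{DS}. There are at most $(en/t)^{2t}$ sets of $\min(2t,n)$ blocks. Taking $\lambda=\kappa/6$ and a union bound, we find a matrix $H$ with $n'\le C_1\varepsilon^{-2}t(p+\log(en/t))$ rows such that
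\[
(1-\kappa)\abs{z}^2\le\abs{Hz}^2\le(1+\kappa)\abs{z}^2
\]
whenever $z$ has at most $2t$ nonzero blocks. By polarization, $\abs{\sprod{Hz,Hz'}}\le\kappa\abs{z}\abs{z'}$ if $z$ and $z'$ are supported on disjoint sets of at most $t$ blocks each.

Write $\norm{z}_{2,1}=\sum_v\abs{z_v}$. Given $z\in\ker H$, sort its blocks by decreasing norm and cut them into groups $J_0,J_1,\dots$ of size $t$, the last one possibly smaller. Then $\abs{z_{J_j}}\le t^{-1/2}\norm{z_{J_{j-1}}}_{2,1}$ for $j\ge1$, and
\[
(1-\kappa)\abs{z_{J_0}}^2\le-\sum_{j\ge1}\sprod{Hz_{J_0},Hz_{J_j}}\le\kappa\abs{z_{J_0}}\,t^{-1/2}\norm{z}_{2,1}.
\]
Consequently $\norm{z_I}_{2,1}\le\sqrt t\abs{z_{J_0}}\le\frac{\kappa}{1-\kappa}\norm{z}_{2,1}$, which gives
\[
\norm{z_I}_{2,1}\le\frac{\kappa}{1-2\kappa}\norm{z_{I^c}}_{2,1}\le\varepsilon\norm{z_{I^c}}_{2,1}.
\]
The functional $z_{I^c}\mapsto-\sum_{v\in I}\sprod{u_v,z_v}$ is therefore well defined on $\{z_{I^c}:z\in\ker H\}$, with norm at most $\varepsilon$. By the Hahn--Banach theorem it is represented by blocks $(w_v)_{v\notin I}$ of norm at most $\varepsilon$. Setting $w_v=u_v$ on $I$ gives an element of $W=(\ker H)^\perp$.
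\end{proof}

\paragraph{The tree.} Fix $k$ and $\alpha$, and set
\[
r=21+\lceil32\alpha\rceil,\qquad Q=2^r,\qquad\Lambda=2^{16},\qquad T=\lfloor\log_\Lambda k\rfloor .
\]
Let $\Sigma$ consist of $Q$ points of the unit ball of $\R^r$ with mutual distances at least $1/2$. Such a set exists: the balls of radius $1/2$ around a maximal separated set cover the unit ball, so there are at least $2^r$ of them. Equip
\[
Y=\{1,\dots,kQ\}\times\Sigma\times\Sigma\times\cdots
\]
with the product of the uniform measures, and write its elements as $y=(y_0,y_1,\dots)$. A \emph{box of level $\ell$} is obtained by fixing $y_0,\dots,y_\ell$. There are $n_\ell=kQ^{\ell+1}$ of them, and $B_\ell(y)$ denotes the one containing $y$.

Define local coordinates
\[
\xi_\ell(y)=\sum_{i\ge1}9^{-i}y_{\ell+i}\in\R^r,\qquad\abs{\xi_\ell(y)}\le1/8 .
\]
If $y\in B_\ell(x)$ and $j>\ell$, then
\begin{align}
\xi_j(y)-\xi_j(x)&=9^{j-\ell}\big(\xi_\ell(y)-\xi_\ell(x)\big)&&\text{if }y\in B_j(x),\label{eq:same}\\
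9^{j-\ell}\abs{\xi_\ell(y)-\xi_\ell(x)}&\ge1/4&&\text{if }y\notin B_j(x).\label{eq:diff}
\end{align}
To see \eqref{eq:diff}, let $i\in\{\ell+1,\dots,j\}$ be the first index with $x_i\neq y_i$. Then $\abs{\xi_\ell(y)-\xi_\ell(x)}\ge9^{\ell-i}(1/2-2/8)$. In particular, $\xi_\ell$ is injective on each box of level $\ell$.

\paragraph{The function space.} For $0\le\ell\le T$, put
\[
t_\ell=\lfloor k\Lambda^{-\ell}\rfloor\ge1,\qquad\omega_\ell=\frac{162^{-\ell}}{144}.
\]
Let $W_\ell$ be given by Lemma \ref{lem:block} with $n=n_\ell$, $t=t_\ell$, $p=r+2$ and $\varepsilon=\omega_\ell/2$. We index its blocks by the boxes of level $\ell$. Let $E_\ell$ be the space of functions
\begin{equation}\label{eq:Eell}
y\mapsto\sprod{w_{B_\ell(y)},\big(1,\ \xi_\ell(y),\ \abs{\xi_\ell(y)}^2\big)},\qquad w\in W_\ell,
\end{equation}
and let $E=E_0+\dots+E_T$.

The function $t\mapsto t\log(en/t)$ increases on $]0,n]$, and $162^2/\Lambda<1/2$. Hence
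\[
\dim E_\ell\le C_1\,288^2\,2^{-\ell}k\,\big(r+2+\log(eQ^{\ell+1}\Lambda^\ell)\big)\le3C_1\,288^2\,(\ell+1)2^{-\ell}\,kr .
\]
Summing over $\ell$ and using $r\le32(1+\alpha)$, we obtain
\begin{equation}\label{eq:dim}
\dim E\le C_0(1+\alpha)k .
\end{equation}

\paragraph{The certificates.} Let $X\subset Y$ be finite. The \emph{depth} of $x\in X$ is the least $\ell$ such that $B_\ell(x)\cap X=\{x\}$. Let $X_\ell$ be the set of points of depth at least $\ell$. We call $X$ \emph{admissible} if
\[
\abs{X_\ell}\le k\Lambda^{-\ell}\qquad\text{for }0\le\ell\le T+1 .
\]
Since $k\Lambda^{-T-1}<1$, each box of level $T$ contains at most one point of an admissible set.

\begin{lemma}\label{lem:cert}
Let $X$ be admissible and $\sigma\in\{-1,1\}^X$. There is $f\in E$ with $f(x)=\sigma_x$ on $X$ and $\abs{f}<1$ on $Y\setminus X$. Moreover, for every integer $J\ge0$,
\begin{equation}\label{eq:slack}
B_J(y)\cap X=\emptyset\quad\Longrightarrow\quad\abs{f(y)}\le1-81^{-J}/32 .
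\end{equation}
\end{lemma}

\begin{proof}
Call a box of level $\ell$ \emph{active} if it meets $X_\ell$. For $\ell\le T$ there are at most $t_\ell$ active boxes. They are of two kinds: the boxes containing at least two points of $X$, and the boxes whose only point of $X$ has depth exactly $\ell$. All descendants of a box with at most one point of $X$ are inactive.

For a function $f_j\in E_j$ whose coefficient block on $B_j(y)$ is $(w^0,w^1,w^2)\in\R\times\R^r\times\R$, write $\nabla f_j(y)=w^1+2w^2\xi_j(y)$. If this block has norm at most $\omega_j$, then
\begin{equation}\label{eq:small}
\abs{f_j(y)}\le2\omega_j,\qquad\abs{\nabla f_j(y)}\le2\omega_j .
\end{equation}

\medskip\noindent\textbf{Step 1: Definition of $f$.} We choose $f_\ell\in E_\ell$ for $\ell=T,T-1,\dots,0$, in such a way that its blocks on inactive boxes have norm at most $\omega_\ell$. Suppose that this has been done for all $j>\ell$.

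On each box of level $\ell$ with at least two points of $X$, we prescribe $f_\ell=0$. For each point $x$ of depth $\ell$, we set
\[
a_x=\sum_{\ell<j\le T}f_j(x),\qquad g_x=\sum_{\ell<j\le T}9^{j-\ell}\nabla f_j(x),
\]
and prescribe, for $y\in B_\ell(x)$,
\begin{equation}\label{eq:bump}
f_\ell(y)=\sigma_x\big(1-\abs{\xi_\ell(y)-\xi_\ell(x)}^2\big)-a_x-\sprod{g_x,\xi_\ell(y)-\xi_\ell(x)} .
\end{equation}
The boxes $B_j(x)$ with $j>\ell$ are inactive. By \eqref{eq:small}, both $\abs{a_x}$ and $\abs{g_x}$ are at most $2\sum_{j\ge1}9^j\omega_j<1/100$. The coefficient block of \eqref{eq:bump} is
\[
\sigma_x\big(1-\abs{\xi_\ell(x)}^2,\ 2\xi_\ell(x),\ -1\big)+\big(\sprod{g_x,\xi_\ell(x)}-a_x,\ -g_x,\ 0\big),
\]
and its norm is less than $2$. We apply Lemma \ref{lem:block} to half of the prescribed blocks and double the result. This gives $f_\ell\in E_\ell$ with the prescribed blocks on the active boxes, and blocks of norm at most $\omega_\ell$ on all others.

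Set $f=f_0+\dots+f_T$. Fix $y\in Y$, and let $\ell\le T$ be the first level at which $B_\ell(y)$ contains at most one point of $X$. By construction, $f_j(y)=0$ for $j<\ell$.

\medskip\noindent\textbf{Step 2: The box $B_\ell(y)$ contains no point of $X$.} Then $B_j(y)$ is inactive for every $j\ge\ell$, so $\abs{f(y)}\le2\sum_{j\ge0}\omega_j<1/2$.

\medskip\noindent\textbf{Step 3: The box $B_\ell(y)$ contains one point $x\in X$.} By the minimality of $\ell$, the depth of $x$ is $\ell$. Put $h=\xi_\ell(y)-\xi_\ell(x)$. From \eqref{eq:bump},
\[
f(y)=\sigma_x(1-\abs{h}^2)+\sum_{\ell<j\le T}R_j,\qquad R_j=f_j(y)-f_j(x)-9^{j-\ell}\sprod{\nabla f_j(x),h}.
\]
For $j>\ell$, both $B_j(x)$ and $B_j(y)$ are inactive. If they coincide, then \eqref{eq:Eell} and \eqref{eq:same} give $R_j=w^2\,81^{j-\ell}\abs{h}^2$, where the last coefficient $w^2$ of their block satisfies $\abs{w^2}\le\omega_j$. If they differ, then $1\le4\cdot9^{j-\ell}\abs{h}$ by \eqref{eq:diff}, and \eqref{eq:small} gives
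\[
\abs{R_j}\le4\omega_j+2\omega_j9^{j-\ell}\abs{h}\le(64+8)\,\omega_j81^{j-\ell}\abs{h}^2 .
\]
In both cases $\abs{R_j}\le72\,\omega_j81^j\abs{h}^2=2^{-j-1}\abs{h}^2$. Summing over $j\ge1$ yields
\[
1-\tfrac32\abs{h}^2\le\sigma_xf(y)\le1-\tfrac12\abs{h}^2 .
\]
The left side is positive because $\abs{h}\le1/4$. Since $h=0$ exactly when $y=x$, we obtain $f(x)=\sigma_x$, and $\abs{f(y)}<1$ if $y\ne x$.

Finally, suppose that $B_J(y)\cap X=\emptyset$. In the case of Step 2, \eqref{eq:slack} is clear. In the case of Step 3, we have $J>\ell$, and \eqref{eq:diff} gives $\abs{h}\ge9^{-J}/4$. This proves \eqref{eq:slack}.
\end{proof}

\begin{lemma}\label{lem:prob}
A set of at most $k$ independent uniform points of $Y$ is admissible with probability at least $1-k^{-\alpha}$.
\end{lemma}

\begin{proof}
The points are almost surely distinct, and the condition for $\ell=0$ always holds. Fix $1\le\ell\le T+1$ and draw the points one after the other. Call a point a \emph{repeat} if its box of level $\ell-1$ is already occupied. Conditionally on the earlier points, this has probability at most $k/n_{\ell-1}=Q^{-\ell}$.

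The set $X_\ell$ consists of the points that share their box of level $\ell-1$ with another point, so at least half of its elements are repeats. Thus $\abs{X_\ell}>k\Lambda^{-\ell}$ requires at least $u_\ell=\lceil k\Lambda^{-\ell}/2\rceil$ repeats. The probability of this is at most
\[
\binom{k}{u_\ell}Q^{-\ell u_\ell}\le\big(2e\Lambda^\ell Q^{-\ell}\big)^{u_\ell}\le2^{-(r-19)\ell u_\ell}.
\]
We have $\ell u_\ell\ge(T+1)/2$. This is clear for $\ell=T+1$. For $1\le\ell\le T$, it follows from $u_\ell\ge\lceil\Lambda^{T-\ell}/2\rceil\ge T-\ell+1$ and $\ell(T-\ell+1)\ge T$. The total failure probability is therefore at most
\[
(T+1)\,2^{-(r-19)(T+1)/2}\le2^{-(r-21)(T+1)/2}\le\Lambda^{-\alpha(T+1)}\le k^{-\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $e_1,\dots,e_m$ be a basis of $E$, and let $\pi$ be the law of $(e_1(y),\dots,e_m(y))$ for a uniform $y\in Y$. The bound on $m$ is \eqref{eq:dim}. We realize $G$ by drawing independent uniform labels $y^{(v)}\in Y$ and setting $G_{iv}=e_i(y^{(v)})$. The vectors $G^Tq$ are then exactly the vectors $(f(y^{(v)}))_v$ with $f\in E$.

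Almost surely all labels are distinct. By Lemma \ref{lem:prob}, the labels of $S$ form an admissible set with probability at least $1-k^{-\alpha}$. Lemma \ref{lem:cert} then gives \eqref{eq:cert}, which proves part 1.

For part 2, let $J=\lfloor\log_Q(N/\beta)\rfloor$. The probability that a label outside $S$ shares its box of level $J$ with a label of $S$ is at most $Nk/n_J\le\beta$. If this does not happen and the labels of $S$ are admissible, then \eqref{eq:slack} gives \eqref{eq:nsp} with $\gamma=81^{-J}/32$.

Let $h=\hat z-z\in\ker G$. From $\norm{\hat z}_1\le\norm{z}_1$ we get $\norm{h_{S^c}}_1\le\norm{h_S}_1+2\norm{z_{S^c}}_1$. Together with \eqref{eq:nsp}, this gives $\norm{h}_1\le2\norm{h_{S^c}}_1\le4\gamma^{-1}\norm{z_{S^c}}_1$. It remains to note that $81^J\le(N/\beta)^{7/r}$ and $7/r\le1/(3+3\alpha)$.
\end{proof}

\subsection{The lower bound}

We use a classical theorem of Minkowski \cite[\S34]{BF}. Let $F$ be a nonempty compact convex set of dimension at most $m$, and let $\bar\eta$ be its centroid in its affine hull. Then
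\begin{equation}\label{eq:mink}
\bar\eta+\frac{\bar\eta-\eta}{m}\in F\qquad\text{for every }\eta\in F .
\end{equation}
We apply it to the set of certificates of $s-1$ spikes. Wherever the central certificate is very close to $1$, no certificate can equal $-1$. A covering argument shows that these places cannot be too rare.

\begin{lemma}\label{lem:sum}
Let $m\ge1$ and $s\ge2$. Let $Z$ be a symmetric random vector taking finitely many values in the unit ball of a normed space of dimension at most $m$. For independent copies $Z_1,\dots,Z_s$,
\[
\Prob\big(\norm{Z_1+\dots+Z_s}<s\big)\ge\tfrac14(2m+5)^{-m/(s-1)} .
\]
\end{lemma}

\begin{proof}
Let $B^*$ be the dual unit ball. The sum has norm $s$ if and only if some $\eta\in B^*$ equals $1$ at every $Z_i$.

Put $\tau=1/(m+2)$. By the usual comparison of volumes, $B^*$ has a $\tau$-net $\mathcal N$ for the dual norm with $\abs{\mathcal N}\le(1+2/\tau)^m=(2m+5)^m$. For $\zeta\in\mathcal N$, set
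\[
U_\zeta=\{z:\norm{z}\le1,\ \zeta(z)\ge1-\tau\},\qquad\text{and let}\quad p=\big(2(2m+5)^m\big)^{-1/(s-1)}.
\]
Let $\mathcal A$ be the event that $Z_1,\dots,Z_{s-1}$ all lie in a common set $U_\zeta$ with $\Prob(Z\in U_\zeta)<p$. Then $\Prob(\mathcal A)\le\abs{\mathcal N}p^{s-1}\le1/2$.

Condition on values of $Z_1,\dots,Z_{s-1}$ outside $\mathcal A$, and let
\[
F=\{\eta\in B^*:\eta(Z_1)=\dots=\eta(Z_{s-1})=1\}.
\]
If $F$ is empty, the sum has norm less than $s$ whatever $Z_s$ is. Otherwise, choose $\zeta\in\mathcal N$ within distance $\tau$ of the centroid $\bar\eta$ of $F$. Then $U_\zeta$ contains $Z_1,\dots,Z_{s-1}$, and hence $\Prob(Z\in U_\zeta)\ge p$.

Every $z\in U_\zeta$ satisfies $\bar\eta(z)\ge1-2\tau>1-\frac2{m+1}$. If some $\eta\in F$ had $\eta(z)=-1$, then \eqref{eq:mink} would give
\[
\Big(1+\frac1m\Big)\bar\eta(z)+\frac1m\le1,\qquad\text{that is,}\qquad\bar\eta(z)\le1-\frac2{m+1},
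\]
a contradiction. So the sum has norm less than $s$ whenever $-Z_s\in U_\zeta$. By symmetry this has probability at least $p$. The probability in the statement is therefore at least $p/2\ge\frac14(2m+5)^{-m/(s-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\rho=(\rho_1,\dots,\rho_m)$. Equip the span of the $M$ vectors $\rho(x)$ with the norm whose unit ball is their symmetric convex hull. Apply Lemma \ref{lem:sum} to $Z=\sigma\rho(x)$, where $x$ is uniform among the $M$ points and $\sigma$ is an independent uniform sign.

The $s$ sampled points are distinct except with probability at most $s^2/M$. Conditionally on this, $\sum_j\sigma_j\delta_{x_j}$ has the law of $\mu_0$. Its total variation is $s$, and its data are $b=\sum_jZ_j$. If $\norm{b}<s$, then some measure on the $M$ points has the same data and total variation less than $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
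For the upper bound, apply Theorem \ref{thm:upper} to the support of $P\mu_0$, with $k=(d+1)s$ and $\alpha=\log(1/\delta)/\log k$.

For the lower bound, let $m=m^*(s,d,\delta)$ and consider fine triangulations of $[0,1]^d$. First place $s$ separated spikes in the interiors of $d$-simplices. Some $G$ recovers this signal. The columns on the support of a unique solution of \eqref{eq:LP} are independent, because the $\ell_1$-norm is locally affine along any direction with that support. Hence $m\ge(d+1)s$.

Next, for any $M$, a fine enough mesh contains $M$ pairwise mesh-separated points. Averaging Theorem \ref{thm:lower} over $G$ and letting $M\to\infty$ gives
\[
m\log(2m+5)\ge(s-1)\log\frac1{4\delta}.
\]
If $m\le s^2$, then $\log(2m+5)\le4\log s$. It follows that
\[
\frac{s\log(1/\delta)}{8\log s}\le m+\frac s4\le2m .
\]
If $m>s^2$, then $m>s\log(1/\delta)$, since $\delta\ge e^{-s}$. In both cases $m\ge s\log(1/\delta)/(16\log s)$. Combined with $m\ge(d+1)s$, this proves the claim.
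\end{proof}

\subsection{Miscellaneous}

\begin{proof}[Proof of Proposition \ref{prop:unique}]
There are finitely many pairs $(S,\sigma)$ with $S$ certified, and for each of them the columns indexed by $S$ are independent. So there is $\tau\in{]0,1/2[}$ with the following property. For every such pair and every $\sigma'\in\R^S$ with $\norm{\sigma'-\sigma}_\infty\le\tau$, some vector $G^Tq$ equals $\sigma'$ on $S$ and has modulus at most $1-\tau$ elsewhere.

Let $w(y)=1+\varepsilon\abs{y}^2$, and let $\lambda_x(y)=w(y)-\varepsilon\abs{y-x}^2$ be its affine tangent at $x$. Take $\varepsilon$ so small that $\abs{\lambda_x(y)-1}\le\tau$ on $\Omega\times\Omega$. Given $\mu_0$, we can then choose $\eta=\sum_iq_i\rho_i$ with
\[
\eta(v)=\sign(c_j)\lambda_{x_j}(v)\quad(v\in V_j),\qquad\abs{\eta(v)}\le1-\tau\quad\Big(v\notin\bigcup_jV_j\Big).
\]
On a simplex that meets $V_j$, Assumption \ref{ass:sep} gives $\abs{\eta}\le\lambda_{x_j}$ at all vertices, and hence on the whole simplex. On the simplices that meet no $V_j$, we have $\abs{\eta}\le1-\tau$. Thus $\eta/w$ equals $\sign(c_j)$ at $x_j$ and has modulus less than $1$ at all other points.

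Every feasible $\mu$ now satisfies $\norm{\mu}_{TV}\ge\int(\eta/w)\,d\mu=\norm{\mu_0}_{TV}$. Equality forces $\mu$ to be concentrated on $\{x_1,\dots,x_s\}$. The vectors $GP\delta_{x_j}$ are independent, so $\mu=\mu_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:polytopes}]
For the lower bound, apply Lemma \ref{lem:sum} to a uniform vertex, in the norm whose unit ball is the polytope. A sum of $k$ vertices of a common proper face has norm $k$. The probability that a vertex is sampled twice tends to $0$ as $N\to\infty$.

For the upper bound, take $\alpha=m/(2C_0k)\ge1$, so that the matrix $G$ of Theorem \ref{thm:upper} has at most $m$ rows. Every singleton of $Y$ is admissible. By Lemma \ref{lem:cert}, the columns of $G$ and their opposites are thus almost surely $2N$ distinct vertices of their convex hull. If $S$ is certified, every choice of signs on $S$ gives the vertex set of a proper face. The proportion of $k$-subsets containing two opposite vertices is at most $k^2/N$. The expected proportion of non-faces is therefore at most $k^{-\alpha}+k^2/N$, and some realization does at least as well.
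\end{proof}

\section{Conclusion \& Outlook}

For one fixed mesh-separated signal and exact data, the linear program and merging step of \cite{FW} can succeed with a number of measurements proportional to the number of unknown parameters, on every mesh. The logarithmic growth seen with Gaussian nodal values is due to that choice of law. What cannot be avoided is a price for confidence: in fixed dimension, failure probability $s^{-\alpha}$ on all meshes costs order $\alpha s$ measurements, for $1\le\alpha\le s/\log s$.

Several questions remain. Our bounds are not shown to match when $\delta<e^{-s}$, and they differ by a factor of up to $d$ when $\log(1/\delta)$ is much larger than $\log s$. We have not treated noise in the data. Finally, the best constant in Theorem \ref{thm:upper} is unknown, and a much smaller one than ours would be needed for the construction to be useful in computations.

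\end{document}
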